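\documentclass[11pt]{article}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=3.5cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\trans}{^{\top}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{\sffamily\LARGE A Short Proof of the Learning Bound for\\ Fair and Transferable Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A representation learned from several tasks is useful when its accuracy and its fairness carry over to new tasks.
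Oneto, Donini, Maurer and Pontil gave data dependent bounds of this kind for linear representations followed by ridge regression.
We present a short, self-contained proof of their theorem, with the stated constants and for all values of the parameters.
The error within a task is bounded by a second moment computation, and a scalar Chernoff bound at one fixed representation links it to the empirical covariance.
The error across tasks and the fairness bound both rest on a single elementary consequence of the Golden--Thompson inequality.
The argument also avoids a step of the original proof which treats inputs from the same random task as independent.
\end{abstract}

\section{Introduction}

Representations are often trained on one collection of tasks and then reused on others.
When the resulting decisions concern people, one needs to know that a representation which was accurate and fair during training will remain so afterwards.

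Oneto, Donini, Maurer and Pontil~\cite{ODMP} address this question for linear representations.
Their main result, \cite[Thm.~1]{ODMP}, bounds the risk on a new task and a first order measure of the violation of demographic parity.
Both bounds can be computed from the training data.
The proof draws on three substantial sources:
(i) the proofs of two theorems in~\cite{Mau09}, which involve a single task complexity bound, kernel stability, Gaussian complexities and Slepian's lemma;
(ii) a tail bound for matrix Gaussian series~\cite{Tropp};
(iii) a Bernstein inequality for random operators, see~\cite{MP13}, which is converted to an empirical form and then applied twice.

The contribution of this paper is a direct proof which cites none of these results.
Its only outside tools are symmetrization, McDiarmid's inequality and the Golden--Thompson inequality.
The main change concerns the error within a task.
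The Cauchy--Schwarz inequality suffices to bound it, so no function class is needed.
Moreover, its average over tasks is not random.
We may therefore fix the worst representation before seeing the data, and the true input covariance never has to be estimated.

Sec.~\ref{sec:related} reviews earlier work and identifies what we borrow from it.
Sec.~\ref{sec:method} recalls the learning method.
Sec.~\ref{sec:bound} states the theorem and deduces it from three estimates, which are proved in full in the appendix.
Sec.~\ref{sec:conclusion} concludes.

\section{Related work}
\label{sec:related}

The model of randomly drawn tasks is due to Baxter~\cite{Baxter}.
In~\cite{Mau09}, Maurer analyzes ridge regression in this model; see also~\cite{Denevi}.
From that work we take the split into errors within and across tasks, and the observation that the training error is Lipschitz in the Gram matrix.
In~\cite{ODMP}, the authors sharpen the error across tasks by a matrix variance computation, which we repeat in symmetric form in Eq.~\eqref{eq:variance}.
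Their theorem is restated in the survey~\cite{OC}, and we know of no different proof of it.

In~\cite{Oliveira}, Oliveira refines the method of Ahlswede and Winter~\cite{AW} and applies it, after symmetrization, on the span of the sample.
Our Lemma~\ref{lem:matrix} is his induction.
Corollary~\ref{cor:cov} is a one-sided variant of his covariance bound, in which a negative term is carried through the symmetrization, as for offset Rademacher complexities~\cite{LRS}.
The step which replaces Slepian's lemma in Theorem~\ref{thm:across} is the vector contraction argument of~\cite{Mau16}, which extends~\cite{MZ}.

Finally, comparing ridge regression with its population version is a standard device, see e.g.~\cite{SZ}.
Analyses without matrix concentration are given in~\cite{MR} for well-specified models, and in~\cite{VZ} when the regularization is at least of the order of the inverse sample size.
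Neither assumption is available here.
We use instead the moment bound~\eqref{eq:zeta}, which exploits the Frobenius normalization of the representation and which we have not seen elsewhere.

\section{Method}
\label{sec:method}

A task is a distribution $\mu$ of triples $(x,s,y)$, with input $x\in\R^d$, sensitive attribute $s\in\{1,2\}$ and output $y\in\R$.
For a sample $\z=(x_i,s_i,y_i)_{i=1}^m$, let $c(\z)$ be the mean of the inputs with $s_i=1$ minus the mean of those with $s_i=2$.
We give an empty group the mean zero; the proof uses only that $\|c(\z)\|\le2$.

Given samples $\z_t=(x_{t,i},s_{t,i},y_{t,i})_{i=1}^m$ from $T$ tasks and a fixed $\lambda>0$, the method of~\cite{ODMP} solves
\begin{equation}
\label{eq:problem}
\min_{A,B}\ \frac1{Tm}\sum_{t=1}^T\sum_{i=1}^m\big(y_{t,i}-\la b_t,A\trans x_{t,i}\ra\big)^2+\frac\lambda2\big(\|A\|_F^2+\|B\|_F^2\big)
\end{equation}
over $A\in\R^{d\times k}$ and $B=[b_1\cdots b_T]\in\R^{k\times T}$.
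Its fair version adds the constraints $A\trans c(\z_t)=0$.
The matrix $A$ is then rescaled to lie in
\[
\cA=\{A\in\R^{d\times k}:\|A\|_F=1\}.
\]
On a sample $\z$ from a new task one predicts with $w_A(\z)=Ab_A(\z)$, where
\[
b_A(\z)=\argmin_{b\in\R^k}\ \frac1m\sum_{i=1}^m\big(y_i-\la b,A\trans x_i\ra\big)^2+\lambda\|b\|^2 .
\]
Unfairness is measured by $\|A\trans c(\z)\|^2$ (the transpose is omitted in the statement of \cite[Thm.~1]{ODMP}).

\section{Learning bound}
\label{sec:bound}

The risk of a vector $w$ is $\cR_\mu(w)=\Exp_{(x,s,y)\sim\mu}(y-\la w,x\ra)^2$, and $\cR_\z(w)$ is the corresponding average over $\z$.
We put
\[
\hat C=\frac1{mT}\sum_{t=1}^T\sum_{i=1}^m x_{t,i}x_{t,i}\trans,
\qquad
\hat\Sigma=\frac1T\sum_{t=1}^Tc(\z_t)c(\z_t)\trans,
\qquad
\Sigma=\Exp\hat\Sigma .
\]
We write $\|\cdot\|_\infty$ for the operator norm and $\Lambda(H)$ for the largest eigenvalue of a symmetric matrix $H$.
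The function $\Lambda$ is convex, it is monotone in the semidefinite order $\preceq$, and
\begin{equation}
\label{eq:dual}
\tr(A\trans HA)\le\Lambda(H)\qquad\text{for all }A\in\cA .
\end{equation}
The next statement contains \cite[Thm.~1]{ODMP}, in which $\|x\|=1$ and $A$ is the rescaled solution of Problem~\eqref{eq:problem}.

\begin{theorem}
\label{thm:main}
Draw $T$ independent pairs $(\mu_t,\z_t)$, with $\mu_t$ from a distribution $\rho$ on tasks and $\z_t\sim\mu_t^m$.
Suppose that $\|x\|\le1$ and $|y|\le1$ almost surely.
Let $r=\min(d,T)$ and $\delta\in(0,1]$.
With probability at least $1-\delta$, every $A\in\cA$ satisfies both
\begin{multline}
\label{eq:risk}
\Exp_{\mu\sim\rho}\Exp_{\z\sim\mu^m}\cR_\mu(w_A(\z))-\frac1T\sum_{t=1}^T\cR_{\z_t}(w_A(\z_t))\\
\le\frac4\lambda\sqrt{\frac{\|\hat C\|_\infty}m}
+\frac{24}{\lambda m}\sqrt{\frac{\ln\frac{8mT}\delta}T}
+\frac{14}\lambda\sqrt{\frac{\ln(mT)\|\hat C\|_\infty}T}
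+\sqrt{\frac{2\ln\frac4\delta}T}
\end{multline}
and
\begin{equation}
\label{eq:fair}
\Exp_{\mu\sim\rho}\Exp_{\z\sim\mu^m}\|A\trans c(\z)\|^2-\frac1T\sum_{t=1}^T\|A\trans c(\z_t)\|^2
\le96\,\frac{\ln\frac{8r^2}\delta}T+6\sqrt{\frac{\|\hat\Sigma\|_\infty\ln\frac{8r^2}\delta}T}.
\end{equation}
\end{theorem}

\begin{proof}
Define the training error and the error within a task by
\[
f_A(\z)=\cR_\z(w_A(\z)),\qquad
G_\mu(A)=\Exp_{\z\sim\mu^m}\big[\cR_\mu(w_A(\z))-f_A(\z)\big].
\]
Comparison with $b=0$ shows that $0\le f_A\le1$.
The left side of~\eqref{eq:risk} equals
\[
\Exp_{\mu\sim\rho}G_\mu(A)+\Big[\Exp f_A(\z_1)-\frac1T\sum_{t=1}^Tf_A(\z_t)\Big].
\]
Theorem~\ref{thm:within}, with confidence parameter $\delta/4$, bounds the first summand by the first two terms on the right of~\eqref{eq:risk}.
If $mT\ge2$, Theorem~\ref{thm:across} with $\delta/4$ bounds the bracket by the last two terms, since $\ln(mT+1)\le2\ln(mT)$ and $4\sqrt{2\pi}<11$.
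If $mT=1$, the bracket is at most $1<\sqrt{2\ln4}$.

The left side of~\eqref{eq:fair} equals $\tr(A\trans(\Sigma-\hat\Sigma)A)\le\Lambda(\Sigma-\hat\Sigma)$, so~\eqref{eq:fair} follows from Corollary~\ref{cor:cov} with $\delta/2$.
The three failure probabilities add up to at most $\delta$.
\end{proof}

Three comments are in order.
\begin{enumerate}
\item The proof gives the constants $4$, $11$ and $32$ in place of $24$, $14$ and $96$.
By Lemma~\ref{lem:ridge}, the first two terms in~\eqref{eq:risk} may also be replaced by the single term $3/(\lambda m)$, which decays faster in $m$ when $\|\hat C\|_\infty$ is fixed.
\item The proof in~\cite{ODMP} passes through $C=\Exp\hat C$.
It bounds $\|C\|_\infty^{1/2}-\|\hat C\|_\infty^{1/2}$ by a term of order $(mT)^{-1/2}$, up to logarithms, as if all $mT$ inputs were independent.
That estimate can fail.
Take $d=2$ and $T=1$, and let the input distribution be, with equal probability, a point mass on the unit circle or the uniform distribution on it.
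Then $\|C\|_\infty=3/4$, whereas with probability $1/2$ we have $\|\hat C\|_\infty\to1/2$ as $m\to\infty$.
Theorem~\ref{thm:within} uses independence of the inputs only conditionally on the task, and shows that the final bound is correct nonetheless.
\item The bounds are uniform over $\cA$, so they cover Problem~\eqref{eq:problem} with or without the fairness constraints, for any number $k$ of factors.
\end{enumerate}

\section{Conclusion}
\label{sec:conclusion}

We have derived the learning bound of~\cite{ODMP} from a second moment estimate for ridge regression and one exponential moment estimate for matrices.
The first of these relies on the square loss, which is the loss in Theorem~\ref{thm:main}.
It would be interesting to find an equally direct argument for the more general losses considered in the appendix of~\cite{ODMP}.

\appendix
\section*{Appendix}

We prove the matrix estimates first and the two bounds for the transfer risk afterwards.
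The assumptions of Theorem~\ref{thm:main} hold throughout, and $\epsilon,\epsilon_1,\epsilon_2,\dots$ are independent uniform signs.
We use three classical facts.
\begin{itemize}
\item \emph{Golden--Thompson}~\cite{Golden,Thompson}. For symmetric matrices $H$ and $W$, $\tr e^{H+W}\le\tr(e^He^W)$.
\item \emph{Symmetrization}~\cite{LT}. For i.i.d.\ $\z_t$ and a uniformly bounded class of functions,
$\Exp\sup_f\sum_t(\Exp f(\z_1)-f(\z_t))\le2\Exp\sup_f\sum_t\epsilon_tf(\z_t)$.
\item \emph{McDiarmid}~\cite{McD}. Suppose a function $F$ of $T$ independent variables changes by at most $a$ when one variable is changed. Then $F\le\Exp F+a\sqrt{T\ln(1/\delta)/2}$ with probability at least $1-\delta$.
\end{itemize}
All suprema below are of continuous functions on compact sets, so they are attained and measurable.

\section{Matrix concentration inequalities}

\begin{lemma}[after~\cite{Oliveira}]
\label{lem:matrix}
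Let $M_1,\dots,M_N$ be fixed symmetric matrices whose ranges lie in a subspace $V$ of dimension at most $n$.
Let $\gamma_1,\dots,\gamma_N$ be independent uniform signs or independent standard normal variables.
Then
\[
\Exp\exp\Lambda\Big(\sum_{l=1}^N\big(\gamma_lM_l-\tfrac12M_l^2\big)\Big)\le n+1 .
\]
\end{lemma}

\begin{proof}
Regard $W_l=\gamma_lM_l-\frac12M_l^2$ and $H_l=W_1+\dots+W_l$ as operators on $V$, with $H_0=0$.
Diagonalizing $M_l$ and using $\Exp e^{a\gamma_l}\le e^{a^2/2}$ gives $\Exp e^{W_l}\preceq I$.
By Golden--Thompson and independence,
\[
\Exp\tr e^{H_l}\le\tr\big(\Exp e^{H_{l-1}}\,\Exp e^{W_l}\big)\le\Exp\tr e^{H_{l-1}},
\]
so $\Exp\tr e^{H_N}\le n$.
On the whole space the only further eigenvalue is $0$, which accounts for the extra $1$.
\end{proof}

\begin{corollary}
\label{cor:cov}
Let $u=\ln(3r/\delta)/T$. With probability at least $1-\delta$,
\[
\Lambda(\Sigma-\hat\Sigma)\le32u+\sqrt{32u\|\hat\Sigma\|_\infty}.
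\]
\end{corollary}

\begin{proof}
We may assume $\Sigma\ne0$. Define $\theta>0$ by $8\theta^2\|\Sigma\|_\infty=u$.
Let $Y_t=c(\z_t)c(\z_t)\trans$, let $(Y_t')$ be an independent copy of $(Y_t)$, and put
\[
M_t=\theta(Y_t'-Y_t),\qquad N_t=4\theta^2(Y_t'+Y_t).
\]
Since $\|c(\z)\|\le2$, we have $\frac12M_t^2\preceq\theta^2\big((Y_t')^2+Y_t^2\big)\preceq N_t$.
The ranges of the $M_t$ span at most $\min(d,2T)\le2r$ dimensions.
Exchanging $Y_t$ and $Y_t'$ changes the sign of $M_t$, and preserves $N_t$ and the joint law.
Jensen's inequality in $Y'$, followed by Lemma~\ref{lem:matrix} conditionally on $Y$ and $Y'$, therefore gives
\[
\Exp e^{T\Lambda(\theta(\Sigma-\hat\Sigma)-4\theta^2(\Sigma+\hat\Sigma))}
\le\Exp e^{\Lambda(\sum_t(M_t-N_t))}
=\Exp e^{\Lambda(\sum_t(\epsilon_tM_t-N_t))}\le3r .
\]
By Markov's inequality, $\theta(\Sigma-\hat\Sigma)\preceq4\theta^2(\Sigma+\hat\Sigma)+uI$ with probability at least $1-\delta$.

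On this event, suppose that $\kappa=\Lambda(\Sigma-\hat\Sigma)$ is positive, and let $v$ be a corresponding unit eigenvector.
Then $v\trans\hat\Sigma v\le v\trans\Sigma v$, so $\theta\kappa\le8\theta^2\|\Sigma\|_\infty+u=2u$.
Squaring gives $\kappa^2\le32u\|\Sigma\|_\infty\le32u(\|\hat\Sigma\|_\infty+\kappa)$, and solving this quadratic inequality proves the claim.
\end{proof}

\section{Bounds for the transfer risk}

We begin with one task and one representation.

\begin{lemma}
\label{lem:ridge}
Fix a task $\mu$ and $A\in\cA$, and let $\tau=\Exp_{(x,s,y)\sim\mu}\|A\trans x\|^2$. Then
\[
0\le G_\mu(A)\le\min\Big\{\frac{9\tau}{4\lambda},\ \frac3{\lambda m}\Big\}.
\]
\end{lemma}

\begin{proof}
All expectations in this proof are for the fixed task.
Let $\xi=A\trans x$, so that $\|\xi\|\le1$, and put
\[
S=\Exp\xi\xi\trans,\qquad g=\Exp y\xi,\qquad J(b)=\Exp(y-\la b,\xi\ra)^2+\lambda\|b\|^2 .
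\]
Let $\hat S$, $\hat g$ and $\hat J$ be the sample versions.
The minimizers of $J$ and $\hat J$ are $b_*=(S+\lambda I)^{-1}g$ and $\hat b=(\hat S+\lambda I)^{-1}\hat g$, and $G_\mu(A)=\Exp[J(\hat b)-\hat J(\hat b)]$.
We have
\[
\lambda\|b_*\|^2=\Exp\big[\la b_*,\xi\ra(y-\la b_*,\xi\ra)\big]\le\tfrac14,
\]
and in the same way $\lambda\|\hat b\|^2\le\frac14$.

\emph{First bound.}
Since $\|S\|_\infty\le\tau$, $\|\hat b\|\le\|\hat g\|/\lambda$ and $\Exp\|\hat g-g\|^2\le\Exp\|\hat g\|^2\le\tau$, the Cauchy--Schwarz inequality gives
\[
G_\mu(A)=\Exp\big[\hat b\trans(S-\hat S)\hat b+2\la\hat b,\hat g-g\ra\big]\le\frac\tau{4\lambda}+\frac{2\tau}\lambda .
\]

\emph{Second bound.}
Let $v=\hat b-b_*$, so that $\|v\|\le\lambda^{-1/2}$, and put
\[
P=J(\hat b)-J(b_*)=v\trans(S+\lambda I)v,\qquad
Q=\hat J(b_*)-\hat J(\hat b)=v\trans(\hat S+\lambda I)v .
\]
As $\Exp\hat J(b_*)=J(b_*)$, we have $G_\mu(A)=\Exp(P+Q)\ge0$.
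We control $P$ and $Q$ by two variances.
First,
\[
\eta=(\hat S+\lambda I)v=\frac1m\sum_{i=1}^m(y_i-\la b_*,\xi_i\ra)\xi_i-\lambda b_*
\]
is a centered i.i.d.\ average, so $m\Exp\|\eta\|^2\le\Exp(y-\la b_*,\xi\ra)^2\le J(0)\le1$.
Second, let $\zeta=\|S^{-1/4}(S-\hat S)S^{-1/4}\|_F$.
Negative powers are taken on the range of $S$, which contains $\xi$ almost surely.
This is again the norm of a centered i.i.d.\ average, so
\begin{equation}
\label{eq:zeta}
m\Exp\zeta^2\le\Exp\|S^{-1/4}\xi\|^4=\Exp\la x,AS^{-1/2}\xi\ra^2\le\Exp\|AS^{-1/2}\xi\|^2\le\|A\|_F^2=1 .
\end{equation}
The last inequality holds because the second moment matrix of $S^{-1/2}\xi$ is an orthogonal projection.

Now $Q=\la v,\eta\ra\le\|v\|\|\eta\|\le\|\eta\|^2/\lambda$, and
\[
P-Q=v\trans(S-\hat S)v\le\zeta\|S^{1/4}v\|^2\le\zeta\|v\|\|S^{1/2}v\|\le\lambda^{-1/2}\zeta\|S^{1/2}v\| .
\]
Since $P=\lambda\|v\|^2+\|S^{1/2}v\|^2$, the Cauchy--Schwarz inequality yields
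\[
\sqrt\lambda\,P\le\|\eta\|\sqrt\lambda\|v\|+\zeta\|S^{1/2}v\|\le\sqrt{(\|\eta\|^2+\zeta^2)P}.
\]
Hence $\lambda(P+Q)\le2\|\eta\|^2+\zeta^2$, and the right side has expectation at most $3/m$.
\end{proof}

A scalar Chernoff bound now makes the estimate data dependent.

\begin{theorem}
\label{thm:within}
With probability at least $1-\delta$,
\[
\sup_{A\in\cA}\Exp_{\mu\sim\rho}G_\mu(A)\le\frac4\lambda\sqrt{\frac{\|\hat C\|_\infty}m}+\frac4{\lambda m}\sqrt{\frac{\ln(1/\delta)}T}.
\]
\end{theorem}

\begin{proof}
Let $A$ attain the supremum; it does not depend on the data.
Put $p_\mu=\lambda mG_\mu(A)/3$ and $p=\Exp_{\mu\sim\rho}p_\mu$.
Lemma~\ref{lem:ridge} says that $0\le p_\mu\le1$ and $m\tau\ge\frac43p_\mu$.
For $a\in[0,1]$ we have $e^{-a}\le1-\frac58a$ and $e^{-5a/6}\le1-\frac9{16}a$, by convexity and the values $e^{-1}<0.368$ and $e^{-5/6}<0.435$.
So for each task,
\[
\Exp_{\z\sim\mu^m}e^{-\sum_i\|A\trans x_i\|^2}\le\big(1-\tfrac58\tau\big)^m\le e^{-5p_\mu/6}\le1-\tfrac9{16}p_\mu .
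\]
By~\eqref{eq:dual}, $\sum_{t,i}\|A\trans x_{t,i}\|^2\le mT\|\hat C\|_\infty$.
Averaging over $\mu$ and multiplying over the $T$ independent tasks, we obtain $\Exp e^{-mT\|\hat C\|_\infty}\le e^{-9Tp/16}$.
By Markov's inequality and $p\le1$, with probability at least $1-\delta$,
\[
\big(\tfrac34p\big)^2\le\tfrac9{16}p\le m\|\hat C\|_\infty+\frac{\ln(1/\delta)}T .
\]
Take square roots and multiply by $4/(\lambda m)$.
\end{proof}

It remains to bound the error across tasks.

\begin{theorem}
\label{thm:across}
With probability at least $1-\delta$,
\[
\sup_{A\in\cA}\Big[\Exp f_A(\z_1)-\frac1T\sum_{t=1}^Tf_A(\z_t)\Big]
\le\frac{4\sqrt\pi}\lambda\sqrt{\frac{\ln(mT+1)\|\hat C\|_\infty}T}+\sqrt{\frac{2\ln(1/\delta)}T}.
\]
\end{theorem}

\begin{proof}
Let $\Phi$ be $T$ times the left side, and let $\Psi=2\Exp_\epsilon\sup_A\sum_t\epsilon_tf_A(\z_t)$.
For any bounded functions $\phi$ and $h$ on $\cA$, writing out the two signs gives
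\begin{equation}
\label{eq:sign}
2\Exp_\epsilon\sup_A\big[\epsilon\phi(A)+h(A)\big]=\sup_{A,A'}\big[|\phi(A)-\phi(A')|+h(A)+h(A')\big].
\end{equation}
Take $\phi(A)=f_A(\z_t)\in[0,1]$ and $h(A)=\sum_{l\ne t}\epsilon_lf_A(\z_l)$.
Then~\eqref{eq:sign} shows that $\Psi-2\Exp_\epsilon\sup_Ah(A)\in[0,1]$, so changing $\z_t$ changes $\Psi$ by at most $1$.
The same is true of $\Phi$, and $\Exp\Phi\le\Exp\Psi$ by symmetrization.
McDiarmid's inequality for $\Phi-\Psi$ gives, with probability at least $1-\delta$,
\begin{equation}
\label{eq:mcd}
\Phi\le\Psi+\sqrt{2T\ln(1/\delta)} .
\end{equation}

To bound $\Psi$, fix the data.
Let $\y_t$ be the output vector of task $t$, and let $K_t(A)\succeq0$ be the $m\times m$ matrix with entries $\la A\trans x_{t,i},A\trans x_{t,j}\ra/(\lambda m)$.
The residual vector of ridge regression is $(I+K_t(A))^{-1}\y_t$, so $f_A(\z_t)=\frac1m\|(I+K_t(A))^{-1}\y_t\|^2$.
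For $K,K'\succeq0$ we have
\[
(I+K)^{-1}-(I+K')^{-1}=(I+K)^{-1}(K'-K)(I+K')^{-1},
\]
and both inverses have norm at most $1$. Since $\|\y_t\|^2\le m$, it follows that
\begin{equation}
\label{eq:lip}
|f_A(\z_t)-f_{A'}(\z_t)|\le2\|K_t(A)-K_t(A')\|_F=\Exp_\gamma|\psi_t(A)-\psi_t(A')| .
\end{equation}
Here $\psi_t(A)=\sqrt{2\pi}\sum_{i,j}\gamma_{tij}K_t(A)_{ij}$ with independent standard normal $\gamma_{tij}$, and we used that a standard normal variable has mean absolute value $\sqrt{2/\pi}$.
Insert~\eqref{eq:lip} in~\eqref{eq:sign}, move $\Exp_\gamma$ outside the supremum, and apply~\eqref{eq:sign} again with $\phi=\psi_t$.
As $\epsilon\psi_t$ and $\psi_t$ have the same law, this gives
\[
\Exp_\epsilon\sup_A\big[\epsilon f_A(\z_t)+h(A)\big]\le\Exp_\gamma\sup_A\big[\psi_t(A)+h(A)\big].
\]
We use this for $t=1,\dots,T$ in turn, conditioning on the other terms, to replace each $\epsilon_tf_A(\z_t)$ by $\psi_t(A)$.
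Let $M_{tij}=\frac12(x_{t,i}x_{t,j}\trans+x_{t,j}x_{t,i}\trans)$ and $Z=\sum_{t,i,j}\gamma_{tij}M_{tij}$.
By~\eqref{eq:dual} we arrive at
\begin{equation}
\label{eq:psi}
\Psi\le2\Exp_\gamma\sup_A\sum_t\psi_t(A)\le\frac{2\sqrt{2\pi}}{\lambda m}\,\Exp_\gamma\Lambda(Z).
\end{equation}

The ranges of the $M_{tij}$ lie in the span of the $mT$ inputs.
Also $\|M_{tij}v\|^2\le\frac12(\la x_{t,i},v\ra^2+\la x_{t,j},v\ra^2)$ for every $v$, whence
\begin{equation}
\label{eq:variance}
\sum_{t,i,j}M_{tij}^2\preceq m^2T\hat C .
\end{equation}
For $\theta>0$, Lemma~\ref{lem:matrix} applied to the matrices $\theta M_{tij}$ and Jensen's inequality give
\[
\theta\,\Exp_\gamma\Lambda(Z)\le\ln(mT+1)+\tfrac12\theta^2m^2T\|\hat C\|_\infty .
\]
Optimizing over $\theta$ yields $\Exp_\gamma\Lambda(Z)\le m\big(2T\ln(mT+1)\|\hat C\|_\infty\big)^{1/2}$.
Substitute this in~\eqref{eq:psi} and~\eqref{eq:mcd}, and divide by $T$.
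\end{proof}

\end{document}
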